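# On the fixed points of variational Bayes for matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for variational approximations of Gibbs posteriors concern the global minimiser of a Kullback–Leibler divergence. In matrix completion this divergence is not convex, and the usual algorithm only looks for a fixed point. We ask which fixed points are good estimators, and find that the answer depends on the prior. Under the hierarchical prior, tuned as the existing theory requires, there is always a local minimiser that predicts zero everywhere. Under a plain Gaussian prior, every local minimiser is minimax-optimal up to a logarithmic factor, provided that the temperature is suitably chosen and the number of factors is at least a constant multiple of the rank. This requires no incoherence, no condition on the singular values and no added penalty. We also bound the risk of every other fixed point in terms of its residuals.

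## 1 Introduction

Given an empirical risk $r_n$, a prior $\pi$ and a family $\mathcal F$ of distributions, the variational approximation of the Gibbs posterior $\hat\rho_\lambda\propto e^{-\lambda r_n}\pi$ is

$$\tilde\rho_\lambda=\arg\min_{\rho\in\mathcal F}\mathcal L(\rho),\qquad \mathcal L(\rho)=\lambda\int r_n\,\mathrm d\rho+\mathcal K(\rho,\pi),$$

where $\mathcal K$ is the Kullback–Leibler divergence. Alquier, Ridgway and Chopin (2015) showed that $\tilde\rho_\lambda$ often converges as fast as $\hat\rho_\lambda$. For the hinge loss, where $\mathcal L$ is convex, they also bounded the risk of what an optimisation algorithm actually returns.

Their last example, matrix completion, has no result of the second kind. The matrix is written $UV^T$, the rows of $U$ and $V$ are made independent, and their distributions are updated in turn until they stop moving. The theory concerns the global minimiser, while the algorithm solves the first-order conditions of a non-convex problem. Does the guarantee hold at the points where the algorithm can settle?

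Later work on Bayesian matrix completion leaves this open. Mai and Alquier (2015) obtained near-optimal rates for an exact Gibbs posterior with a bounded prior. Alquier and Ridgway (2020) obtained them for the global variational minimiser under the hierarchical Gaussian prior. Such arguments extend to points whose objective value is nearly minimal (see also Khribch and Alquier, 2024), but a local minimiser need not be one of these. When all entries are observed, Nakajima and Sugiyama (2010) showed that the approximation has a regularising effect of its own, and Nakajima et al. (2013) found the solution in closed form. Their reduction to singular values is not available when entries are missing.

There is also a literature on the local minima of factorised least squares. Ge, Lee and Ma (2016) and Ge, Jin and Zheng (2017) exclude spurious minima for incoherent matrices of known rank, with a sample size that grows superlinearly in the rank and depends on the condition number. Chen and Li (2019) bound the error of all local minima for positive semidefinite matrices, without spectral assumptions. All three add a penalty on large rows of the factors, which the variational objective does not contain.

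Our main result concerns the fixed Gaussian prior of Lim and Teh (2007). For an $m_1\times m_2$ matrix of rank $r$ with bounded entries, every stable fixed point of the unmodified algorithm, run at a suitable temperature, has excess risk of order at most

$$\frac{r(m_1+m_2)\log^3 n}{n}.$$

The number of factors may be anything above a constant multiple of $r$. The reason is that the variational variances do the work of the missing penalty: at any fixed point, they keep each column from having much influence on the fit of a row. We also show that the result is false for the hierarchical prior.

Section 2 describes the model and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Framework

The pairs $(X_l,Y_l)$, $l=1,\dots,n$, are i.i.d., with $n\ge3$. The entry $X_l$ is uniform on $\{1,\dots,m_1\}\times\{1,\dots,m_2\}$, and $|Y_l|\le1$. Let $M$ be the matrix with entries $M_x=\mathbb E[Y_1\mid X_1=x]$. For a matrix $\theta$, put

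$$r_n(\theta)=\frac1n\sum_l(Y_l-\theta_{X_l})^2,\qquad R(\theta)=\mathbb E\,r_n(\theta),\qquad \overline R=R(M).$$

Then $R(\theta)-\overline R=\|\theta-M\|_F^2/(m_1m_2)$.

We write $[\theta]$ for $\theta$ with its entries clipped to $[-1,1]$. The Euclidean, operator and nuclear norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$. Throughout,

$$m=m_1\vee m_2,\qquad \beta=2\lambda/n .$$

The number of observations of entry $(i,j)$ is $N_{ij}$, and their sum is $\mathbf Y_{ij}$.

**Definition 2.1.** Write $\theta=UV^T$, with $U\in\mathbb R^{m_1\times K}$ and $V\in\mathbb R^{m_2\times K}$. Under the *Gaussian prior*, the entries of $U$ and $V$ are i.i.d. $\mathcal N(0,\gamma)$. Under the *hierarchical prior*, the entries of the $k$-th columns have variance $\gamma_k$, and the $\gamma_k$ are i.i.d. inverse gamma with shape $a_0$ and scale $b_0$.

The prior is the Gaussian one except in Section 4.3.

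## 3 The variational algorithm and its fixed points

Let $\mathcal F$ be the mean field family, under which all rows of $U$ and $V$ are independent. Replacing a factor by the Gaussian with the same first two moments cannot increase $\mathcal L$. We may therefore take $U_{i,\cdot}\sim\mathcal N(a_i,S_i)$ and $V_{j,\cdot}\sim\mathcal N(b_j,T_j)$.

Let $A$ and $B$ have rows $a_i$ and $b_j$, so that the mean of $\theta$ is $\hat M=AB^T$. Put $\Phi_i=S_i+a_ia_i^T$ and $\Psi_j=T_j+b_jb_j^T$. Up to an additive constant,

$$\begin{aligned}2\mathcal L={}&\beta\sum_l(Y_l-\hat M_{X_l})^2+\beta\sum_{i,j}N_{ij}\big[a_i^TT_ja_i+b_j^TS_ib_j+\operatorname{tr}(S_iT_j)\big]\\&+\sum_i\Big[\frac{\operatorname{tr}\Phi_i}\gamma-\log\det S_i\Big]+\sum_j\Big[\frac{\operatorname{tr}\Psi_j}\gamma-\log\det T_j\Big].\end{aligned}\tag{1}$$

The algorithm minimises (1) alternately over the parameters of $U$ and those of $V$:

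$$\begin{aligned}S_i^{-1}&=\gamma^{-1}I+\beta\sum_jN_{ij}\Psi_j,& a_i&=\beta S_i\sum_j\mathbf Y_{ij}b_j,\\ T_j^{-1}&=\gamma^{-1}I+\beta\sum_iN_{ij}\Phi_i,& b_j&=\beta T_j\sum_i\mathbf Y_{ij}a_i.\end{aligned}\tag{2}$$

**Definition 3.1.** A *fixed point* is a solution of (2), that is, a critical point of (1). It is *stable* if the Hessian of (1) is positive semidefinite there.

All local minimisers, including $\tilde\rho_\lambda$, are stable fixed points.

**Remark 3.1.** Split the Hessian $\mathsf H$ into blocks corresponding to $U$ and $V$. Its diagonal blocks are positive definite, and one sweep of the algorithm has Jacobian $\mathsf H_{22}^{-1}\mathsf H_{21}\mathsf H_{11}^{-1}\mathsf H_{12}$. By the Schur complement criterion, a fixed point is stable exactly when no eigenvalue of this Jacobian exceeds one.

## 4 Main results

### 4.1 An empirical bound

The first result covers all fixed points. It involves the residual matrix $\Xi_{ij}=\mathbf Y_{ij}-N_{ij}\hat M_{ij}$, which can be computed from the data.

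**Theorem 4.1.** There are universal constants $c,C>0$ with the following property. Let $r\ge1$, and let $M^*$ be a matrix of rank at most $r$ with entries in $[-1,1]$. With probability at least $1-1/n$, simultaneously for all $K\ge1$, $\gamma\ge1$ and $0<\lambda\le cn/\log^3n$, every fixed point satisfies

$$R([\hat M])-\overline R\le C\Big\{R(M^*)-\overline R+\frac{rm}\lambda+\frac{r\,m_1m_2}{n^2}\|\Xi\|^2\Big\}.$$

Thus a fixed point can be poor only by leaving a large singular value in its residuals. The bound does not grow with $K$ or $\gamma$.

### 4.2 An oracle inequality for stable fixed points

**Theorem 4.2.** On the event of Theorem 4.1, for the same $\gamma$ and $\lambda$ and for all $K\ge r/c$, every stable fixed point satisfies

$$R([\hat M])-\overline R\le C\Big\{R(M^*)-\overline R+\frac{rm}\lambda\Big\}.$$

With the choice of $K$ suggested by Alquier, Ridgway and Chopin (2015), nothing needs to be known about the rank.

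**Corollary 4.3.** Let $n\le m_1m_2$, $K=m_1\wedge m_2$, $\gamma\ge1$ and $\lambda=cn/\log^3n$. Suppose that $\operatorname{rank}M\le r$, with $r\ge1$. With probability at least $1-1/n$, every stable fixed point satisfies

$$\frac{\|[\hat M]-M\|_F^2}{m_1m_2}\le C'\,\frac{r(m_1+m_2)\log^3n}{n},$$

where $C'$ is universal.

This is Theorem 4.2 with $M^*=M$ when $r\le cK$, and it is trivial otherwise. The minimax rate is at least of order $r(m_1+m_2)/n$ (Koltchinskii, Lounici and Tsybakov, 2011).

### 4.3 The hierarchical prior

For the hierarchical prior, the mean field family has one more factor for each $\gamma_k$.

**Proposition 4.4.** Suppose that $b_0<a_0/(2\lambda)$. Then, for every sample and every $K$, the variational objective has a local minimiser with $\hat M=0$.

Theorem 8.1 of Alquier, Ridgway and Chopin (2015), used in their oracle inequalities, requires $b_0\le1/[\lambda m\log(2Km)]$. The proposition then applies as soon as $a_0m\log(2Km)>2$, and the local minimiser it provides has excess risk $\|M\|_F^2/(m_1m_2)$ at every sample size. Null local solutions are familiar from fully observed models with estimated prior variances (Nakajima et al., 2013). We include the proposition to show that Theorem 4.2 depends on the prior.

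## 5 Discussion

With the Gaussian prior, the guarantee for variational matrix completion does not require global optimisation: any stable fixed point has it. With the hierarchical prior, the small scale that gives the global minimiser its guarantee also creates a bad local minimiser.

Our results concern the variational mean, and not the risk of a random draw. They assume bounded responses and uniform sampling. They require $\lambda$ to be smaller than $n$ by a factor $\log^3n$, and $K$ to exceed the rank by a constant factor; we do not know whether either restriction is necessary. Finally, they describe the stable points of the algorithm but do not bound the time needed to reach one.

## A Proofs

### A.1 Preliminary remarks

Put

$$p=\frac n{m_1m_2},\qquad\Delta_1=\frac n{m_1},\qquad\Delta_2=\frac n{m_2},\qquad\Delta=\Delta_1\vee\Delta_2=pm,\qquad L=\log^3n.$$

Let $d_i$ and $d'_j$ be the row and column sums of $N$. Let $W_{ij}=\mathbf Y_{ij}-N_{ij}M_{ij}$ be the noise. Write $\langle Z,Z'\rangle_N=\sum N_{ij}Z_{ij}Z'_{ij}$, with seminorm $\|\cdot\|_N$.

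We use a small universal constant $\epsilon$. Until the final bounds, $C$ denotes universal constants **that do not depend on $\epsilon$**. The symbol $\asymp$ means equality up to such constants, in the semidefinite order for matrices. We take $c=\epsilon/2$, so that

$$\beta L\le\epsilon .$$

The left-hand sides of the theorems are at most 4. We may therefore assume $\lambda\ge C_\epsilon m$, with $C_\epsilon$ as large as we wish given $\epsilon$. Then $\beta\Delta$, $n/(mL)$ and $n$ all exceed $C_\epsilon$.

Consider a fixed point, and put

$$Q_i=\gamma^{-1}I+\beta\sum_jN_{ij}T_j,\qquad Q_j'=\gamma^{-1}I+\beta\sum_iN_{ij}S_i,\qquad \omega_j=b_j^TQ_j'b_j .$$

Equations (2) give

$$Q_ia_i=\beta\sum_j\Xi_{ij}b_j,\qquad Q_j'b_j=\beta\sum_i\Xi_{ij}a_i.\tag{3}$$

Since $(y-z)z\le1/4$ when $|y|\le1$, it follows that

$$\omega:=\beta\langle\Xi,\hat M\rangle=\sum_ia_i^TQ_ia_i=\sum_j\omega_j\le\beta n,\qquad 0\le\omega_j\le\beta d_j'/4.\tag{4}$$

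With sums over the observations in row $i$, (2) also gives

$$\beta\sum(Y_l-\hat M_{X_l})^2+a_i^TQ_ia_i+a_i^TS_i^{-1}a_i=\beta\sum Y_l^2\le\beta d_i.\tag{5}$$

The same holds for columns.

Finally, replace $(U,V)$ by $(Ue^{zH},Ve^{-zH})$, with $H$ symmetric. This does not change $UV^T$. Differentiating $\mathcal L$ at $z=0$ yields

$$\sum_i\Phi_i-\sum_j\Psi_j=\gamma(m_1-m_2)I.\tag{6}$$

The proof compares the precisions $S_i^{-1}$ and $T_j^{-1}$ with their population versions

$$\Gamma=\gamma^{-1}I+\beta p\sum_j\Psi_j,\qquad\Gamma'=\gamma^{-1}I+\beta p\sum_i\Phi_i .$$

We show that they are comparable outside $C\epsilon\omega/(\beta\Delta)$ rows and columns, and then bound $\omega$ together with the error. Giving up a few rows and columns in place of assuming incoherence is an idea that also appears in Kelner et al. (2023).

### A.2 Properties of the sample

We use three published results.

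* **Reweighting** (Cohen et al., 2015, Lemma 1). For a matrix with $r$ columns and any $\alpha>0$, one can multiply at most $r/\alpha$ rows by numbers in $[0,1]$ so that all leverage scores become at most $\alpha$. The leverage scores are the diagonal entries of the projection on the column space.
* **Matrix Bernstein** (Tropp, 2012). Let $Z_1,\dots,Z_n$ be i.i.d. matrices with both dimensions at most $n^2$. Suppose that $\|Z_l\|\le b$ and $n\|\mathbb EZ_1Z_1^T\|\vee n\|\mathbb EZ_1^TZ_1\|\le v$. Then $\|\sum(Z_l-\mathbb EZ_l)\|\le C(\sqrt{v\log n}+b\log n)$ with probability at least $1-n^{-4}$.
* **Dual Sudakov** (Ledoux and Talagrand, 1991, Section 3.3). For a seminorm $\nu$, the Euclidean unit ball is covered by $\exp\{C(\mathbb E\nu(g))^2/\tau^2\}$ balls of $\nu$-radius $\tau$, where $g$ is standard Gaussian.

Apply the first to a basis of the column space of $M^*$, with $\alpha=\epsilon p/L$, and rescale the rows of $M^*$ accordingly. This gives a deterministic matrix $M'$ with entries in $[-1,1]$. Let $u_i$ be the rows of an orthonormal basis of its column space. They have dimension at most $r$, and

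$$\sum_iu_iu_i^T=I,\qquad|u_i|^2\le\alpha,\qquad\beta p\|M'-M^*\|_F^2\le\beta p\,m_2r/\alpha\le rm .$$

**Lemma A.1.** With probability at least $1-1/n$, the following hold.

(a) All $d_i/\Delta_1$ and $d_j'/\Delta_2$ lie in $[e^{-\eta},e^\eta]$, where $\eta=C\sqrt{m\log n/n}$. Moreover,
$$\|N-p\mathbf 1\mathbf 1^T\|^2+\|W\|^2\le C\Delta\log n,\qquad \|M'-M\|_N^2\le2p\|M'-M\|_F^2+C\log n.$$

(b) For all $j$, $\ \|\sum_i(N_{ij}-p)u_iu_i^T\|\le\epsilon p$.

(c) For all vectors $x_i$ and matrices $\Lambda_j$ of compatible sizes,
$$\Big|\sum_{i,j}(N_{ij}-p)\,x_i^T\Lambda_ju_i\Big|^2\le\epsilon^2p\Delta\sum_i|x_i|^2\sum_j\|\Lambda_j\|_F^2 .$$

(d) Let $Z_{ij}=x_i\cdot y_j+u_i\cdot z_j$, with $x_i,y_j$ of any dimension, and put
$$\chi=\max_j|y_j|^2\sum_i|x_i|^2+\max_i|x_i|^2\sum_j|y_j|^2+\alpha\sum_j|z_j|^2.$$
For every such $Z$, each of $\|Z\|_N^2$ and $p\|Z\|_F^2$ is at most $C$ times the other plus $CL\chi$.

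*Proof.* Part (a) follows from the scalar and matrix Bernstein inequalities. For (b), take $b=\alpha$ and $v=p\alpha$. The resulting bound is at most $Cp/\log n\le\epsilon p$.

For (c), consider the matrix with $m_1$ rows whose $(i,j)$ block is $(N_{ij}-p)u_i^T$. Take $b=\sqrt\alpha$ and $v=\Delta\alpha+p$. Its squared norm is then at most $Cp\Delta/\log^2n\le\epsilon^2p\Delta$. Apply this to each coordinate of the $x_i$ and use Cauchy–Schwarz.

Part (d) is a weighted version of the max-norm bounds of Foygel and Srebro (2011). We prove it by the random projection argument used for margin bounds. By homogeneity, let $\chi=1$, so that $|Z_{ij}|\le2$. Fix a power of two $\tau\in[n^{-1/2},1]$. We claim that there is a deterministic set of at most $\exp(C\tau^{-2}\log^2n)$ matrices that approximates every such $Z$ entrywise within $\tau$.

For the term $u_i\cdot z_j$, apply dual Sudakov to $\nu(z)=\max_{i,j}|u_i\cdot z_j|$ on the ball of radius $\alpha^{-1/2}$. As $\mathbb E\nu(g)\le C\sqrt{\alpha\log n}$, accuracy $\tau/2$ needs at most $\exp(C\tau^{-2}\log n)$ points.

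For the term $x_i\cdot y_j$, rescale so that $\max|x_i|=\max|y_j|\le1$. Round the nonzero norms $|x_i|$ and $|y_j|$ up to powers of two, $\xi_i$ and $\zeta_j$. Call $(i,j)$ active if $\xi_i\zeta_j>\tau/2$, and approximate all other entries by zero. For an active pair use

$$\frac1{k_{ij}}\sum_{k\le k_{ij}}(g_k\cdot x_i)(g_k\cdot y_j),\qquad k_{ij}=\lceil C\xi_i^2\zeta_j^2\tau^{-2}\log n\rceil,$$

where the $g_k$ are independent standard Gaussian vectors. By Bernstein's inequality for subexponential variables, each average is within $\tau/4$ of $x_i\cdot y_j$ with probability at least $1-n^{-3}$.

Since $\chi=1$, the active pairs involve at most $C\tau^{-2}$ rows and columns. The number of projections used is at most

$$\sum_i\max_jk_{ij}+\sum_j\max_ik_{ij}\le C\tau^{-2}\log n,$$

with maxima over active pairs. For some choice of the $g_k$, all the averages are accurate and all these projections have modulus at most $n$. Rounding the projections to multiples of $n^{-3}$ adds an error of at most $\tau/4$. The approximation is then determined by the active indices, their $\xi_i$ and $\zeta_j$, and the rounded projections. This takes $C\tau^{-2}\log^2n$ bits, which proves the claim.

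If $\tilde Z$ approximates $Z$, the set $\mathcal S=\{|\tilde Z|>2\tau\}$ lies between $\{|Z|>3\tau\}$ and $\{|Z|>\tau\}$. Apply Chernoff's inequality and a union bound over all $\tau$ and $\tilde Z$. With probability at least $1-n^{-2}$, each of $\sum_{\mathcal S}N_{ij}$ and $p|\mathcal S|$ is at most twice the other plus $C\tau^{-2}\log^2n$. Multiply by $\tau^2$ and sum over the $O(\log n)$ values of $\tau$. Part (d) follows because, for $|z|\le2$,

$$z^2\le\frac Cn+C\sum_\tau\tau^2\mathbf 1_{|z|>3\tau},\qquad\sum_\tau\tau^2\mathbf 1_{|z|>\tau}\le2z^2.\qquad\square$$

We work on this event from now on. The remaining arguments are deterministic.

### A.3 The variances of an unused factor

To obtain bounds free of $K$, we measure the covariances against the solution of (2) with $K=1$ and zero means:

$$\frac1{s_i}=\frac1\gamma+\beta\sum_jN_{ij}t_j,\qquad\frac1{t_j}=\frac1\gamma+\beta\sum_iN_{ij}s_i.\tag{7}$$

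A positive solution exists, because (1) restricted to this case is coercive. Multiplying by $s_i$ and $t_j$ and summing gives

$$\sum_is_i-\sum_jt_j=\gamma(m_1-m_2).\tag{8}$$

The next lemma is analogous to the bounds of Kwok, Lau and Ramachandran (2021) for matrix scaling.

**Lemma A.2.** We have $\max s_i\le(1+\epsilon)\min s_i$, $\ \max t_j\le(1+\epsilon)\min t_j$ and $\beta s_it_j\asymp1/\Delta$. If $m_1\ge m_2$, then $t_j\le2s_i$ and $t_j\le1/2$. The symmetric statement holds if $m_1\le m_2$.

*Proof.* Define the averaging operators $(\Pi_1t)_i=\sum_jN_{ij}t_j/d_i$ and $(\Pi_2s)_j=\sum_iN_{ij}s_i/d_j'$, and put $\Pi=\Pi_2\Pi_1$. This is a reversible Markov kernel with stationary law $d_j'/n$ and nonnegative eigenvalues. By (a), its second eigenvalue is at most $C\Delta\log n/(\Delta_1\Delta_2)\le1/e$. Hence all entries of $\Pi^k$ are at most $e^{2\eta}/m_2$ for $k=\lceil3\log n\rceil$.

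Put $\phi_h(x)=(\gamma^{-1}+\beta\Delta_hx)^{-1}$ for $h=1,2$, and let $\phi=\phi_2\circ\phi_1$ and $\psi(x)=1/\phi(1/x)$. The function $\phi_1$ is convex. The functions $\phi_1(1/x)$, $\phi$ and $\psi$ are positive, increasing and concave. By (7) and Jensen's inequality, coordinatewise,

$$t\le e^{2\eta}\phi(\Pi t),\qquad1/t\le e^{2\eta}\psi(\Pi(1/t)).$$

Iterate $k$ times. Let $t_{\rm ar}\ge t_{\rm ha}$ be the arithmetic and harmonic means of $t$, and put $\kappa=e^{2(k+1)\eta}$. With $\phi^k$ the $k$-th iterate, we get $\max t\le\kappa\phi^k(t_{\rm ar})$ and $\min t\ge\kappa^{-1}\phi^k(t_{\rm ha})$. As $\phi^k(x)/x$ is nonincreasing,

$$\frac{\max t}{t_{\rm ar}}\cdot\frac{t_{\rm ha}}{\min t}\le\kappa^2 .$$

Both factors are at least one. Also $\kappa$ is as close to one as we wish, since $k\eta\le C\sqrt{mL/n}$. By Markov's inequality, more than half of the $j$ satisfy $t_j/\max t\ge3\kappa^{-2}-2$, and more than half satisfy $\min t/t_j\ge3\kappa^{-2}-2$. So $\min t/\max t\ge(3\kappa^{-2}-2)^2$. This proves the claim on $t$, and (7) transfers it to $s$.

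Let $m_1\ge m_2$. By (8) and $t_j\le\gamma$, the mean of $s$ is at least the mean of $t$, so $t_j\le2s_i$. The identity $1=t_j/\gamma+\beta t_j\sum_iN_{ij}s_i$ gives $\beta\Delta s_it_j\le C$. Hence $t_j^2\le C/(\beta\Delta)\le1/4$. The same identity then gives $\beta\Delta s_it_j\ge1/C$. $\square$

Define

$$w_{ij}=\beta N_{ij}s_it_j,\quad w_{i0}=\frac{s_i}\gamma,\quad w_{0j}=\frac{t_j}\gamma,\quad w^\circ_{ij}=\beta ps_it_j,\quad\tilde w=w-w^\circ .$$

By (7), $w_{i0}+\sum_jw_{ij}=1$ and $w_{0j}+\sum_iw_{ij}=1$. By (a) and Lemma A.2,

$$w^\circ_{ij}\asymp\frac1m,\qquad\|\tilde w\|^2\le\frac{C\log n}\Delta,\qquad\Big|\sum_j\tilde w_{ij}\Big|\le C\epsilon.\tag{9}$$

### A.4 Regularity of fixed points

No order between $m_1$ and $m_2$ is assumed in this subsection. Lemmas A.3 and A.4 therefore also hold with rows and columns exchanged.

Consider a fixed point. Put $P=\big(\sum_is_i^2S_i^{-1}/\sum_is_i\big)^{-1/2}$ and

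$$J=P^2,\quad G_i=s_iPS_i^{-1}P,\quad\bar T_j=\frac{PT_jP}{t_j},\quad\bar b_j=\frac{Pb_j}{\sqrt{t_j}},\quad\bar\Psi_j=\bar T_j+\bar b_j\bar b_j^T.$$

Also put $\ell_j=|\bar b_j|^2$ and $g_i=\|G_i\|$. Then

$$G_i=w_{i0}J+\sum_jw_{ij}\bar\Psi_j,\qquad\sum_is_i(G_i-I)=0.\tag{10}$$

Let $q_j=\sum_is_iw_{ij}/\sum_is_i$ for $0\le j\le m_2$. These weights sum to one. They satisfy $q_0\asymp w_{i0}$, and $q_j\asymp w^\circ_{ij}\asymp1/m$ for $j\ge1$. By (10),

$$q_0J+\sum_{j\ge1}q_j\bar\Psi_j=I,\qquad\text{so}\qquad s_iP\Gamma P=w_{i0}J+\sum_jw^\circ_{ij}\bar\Psi_j\asymp I.\tag{11}$$

In particular $S_i^{-1}\preceq Cg_i\Gamma$.

**Lemma A.3.** We have $w_{0j}\|J\|\le C$ and

$$\sum_j\ell_j+\sum_j\|\bar T_j-I\|_F^2\le C\omega .$$

More0ver, $\|\bar T_j\|\le C+e_j$ for numbers $e_j\ge0$ with $\beta\Delta\sum_je_j^2\le\omega$.

*Proof.* Put $H_j=w_{0j}J+\sum_iw_{ij}G_i$. Matrix inversion is operator convex, so

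$$\bar T_j^{-1}\succeq t_jP^{-1}Q_j'P^{-1}=w_{0j}J^{-1}+\sum_iw_{ij}G_i^{-1}\succeq H_j^{-1}.\tag{12}$$

Thus $D_j:=H_j-\bar T_j\succeq0$ and $\ell_j\le\omega_j\|H_j\|$.

*Step 1: the sum of the $D_j$.* Summing (10) and the definition of $H_j$ gives

$$\sum_j(H_j-\bar\Psi_j)=\sum_iw_{i0}(J-G_i)+\sum_jw_{0j}(J-\bar\Psi_j).$$

By (6) and (8), $\sum_j(\Psi_j-t_jI)\succeq\sum_i(S_i-s_iI)$. Conjugating by $P$ and dividing by $\gamma$,

$$\sum_jw_{0j}(\bar\Psi_j-J)\succeq\sum_iw_{i0}(JG_i^{-1}J-J).$$

Since $G_i-2J+JG_i^{-1}J=(G_i-J)G_i^{-1}(G_i-J)\succeq0$, we conclude with (11) that

$$\sum_jH_j\preceq\sum_j\bar\Psi_j\preceq CmI,\qquad\sum_jD_j\preceq\sum_j\bar b_j\bar b_j^T\preceq CmI.\tag{13}$$

*Step 2: fluctuations.* Let $\mathcal V=\sum_j\|\bar\Psi_j-I\|_F^2$. By (10),

$$G_i-I=s_iO+\sum_j\tilde w_{ij}(\bar\Psi_j-I)$$

for a matrix $O$ that does not depend on $i$. The family $(G_i-I)_i$ is orthogonal to $(s_iO)_i$, so $\sum_i\|G_i-I\|_F^2\le\|\tilde w\|^2\mathcal V$. Again by (10),

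$$H_j-I=w_{0j}(J-I)+E_j,\qquad E_j=\sum_i\tilde w_{ij}(G_i-I).$$

Put $e_j=\|E_j\|_F$. Then $|e|^2=\sum_je_j^2\le\|\tilde w\|^4\mathcal V$.

*Step 3: the prior term.* Let $q_*=q_0+\sum_{j\ge1}q_jw_{0j}$. Lemma A.2 gives $w_{0j}\le Cq_*$. Indeed, $w_{0j}\le2q_0$ if $m_1\ge m_2$, and otherwise $\sum_{j\ge1}q_j\ge1/2$. By (11) and (13),

$$q_*J\preceq I+\sum_{j\ge1}q_jH_j\preceq CI.$$

So $w_{0j}\|J\|\le C$, and $\|\bar T_j\|\le\|H_j\|\le C+e_j$.

Substituting $\bar\Psi_j=H_j-D_j+\bar b_j\bar b_j^T$ in (11) gives

$$q_*(I-J)=\sum q_jE_j-\sum q_jD_j+\sum q_j\bar b_j\bar b_j^T .$$

By (13), the last two sums are positive semidefinite, with norm at most $C$ and trace at most $C\sum\ell_j/m$. Hence $mq_*^2\|J-I\|_F^2\le C(|e|^2+\sum\ell_j)$, and the same bound holds for $\sum_j\|H_j-I\|_F^2$.

*Step 4: conclusion.* Since $0\preceq\bar T_j\preceq H_j$, we have $\operatorname{tr}\bar T_j^2\le\operatorname{tr}H_j^2$. Therefore

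$$\sum_j\|\bar T_j-I\|_F^2\le\sum_j\|H_j-I\|_F^2+2\sum_j\operatorname{tr}D_j\le C\Big(|e|^2+\sum_j\ell_j\Big).$$

From $\ell_j\le\omega_j(C+e_j)$ and $\omega_j\le\beta\Delta$, we get

$$\sum\ell_j\le C\omega+\beta\Delta|e|^2,\qquad\sum\ell_j^2\le C\beta\Delta\,(\omega+\beta\Delta|e|^2).$$

So $\mathcal V\le C\beta\Delta(\omega+\beta\Delta|e|^2)$. Step 2 and (9) now give

$$\beta\Delta|e|^2\le C(\beta\log n)^2(\omega+\beta\Delta|e|^2).$$

For small $\epsilon$ this implies $\beta\Delta|e|^2\le\omega$, and the lemma follows. $\square$

Write $\bar T_j=I+(\bar T_j-I)$ and use (9). For any vectors $x_i$,

$$\begin{aligned}\Big|\sum_{i,j}\tilde w_{ij}x_i^T\bar T_jx_i\Big|&\le C\epsilon\sum_i|x_i|^2+\|\tilde w\|\Big(C\omega\sum_i|x_i|^4\Big)^{1/2}\\&\le C\epsilon\sum_i|x_i|^2+\frac{CL\omega}\Delta\max_i|x_i|^2.\end{aligned}\tag{14}$$

The next lemma says that fixed points are incoherent, apart from columns of small total weight.

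**Lemma A.4.** There are a constant $g_*\ge1$, independent of $\epsilon$, and a set $\mathcal H$ of columns such that $\ell_j\le C\beta\Delta$ for $j\notin\mathcal H$, and

$$\beta\Delta\Big(\sum_{j\in\mathcal H}\ell_j+\sum_{i:\,g_i>g_*}g_i\Big)\le C\epsilon\omega .$$

*Proof.* Put

$$h=g_*\vee\frac1{2m_1}\sum_ig_i,\qquad\mathcal I=\{i:g_i>h\},\qquad\Sigma=\sum_{i\in\mathcal I}g_i .$$

By (12), $\omega_j\ge\ell_j\big(w_{0j}/\|J\|+\sum_iw_{ij}/g_i\big)$. Jensen's inequality for $z\mapsto z^{-2}$ gives

$$\sqrt{\frac{\ell_j}{\beta\Delta}}\le w_{0j}\|J\|^{1/2}+\sum_iw_{ij}\sqrt{g_i}\le C\sqrt h+\Big|\sum_{i\in\mathcal I}\tilde w_{ij}\sqrt{g_i}\Big| .$$

The last step uses $\sum_iw^\circ_{ij}\sqrt{g_i}\le C\sqrt h$. Let $\mathcal H$ be the set of columns where the second term on the right exceeds the first. Then $\ell_j\le C\beta\Delta h$ outside $\mathcal H$, and

$$\sum_{j\in\mathcal H}\ell_j\le4\beta\Delta\|\tilde w\|^2\Sigma\le C\epsilon\Sigma .$$

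For $i\in\mathcal I$, let $x_i$ be a unit leading eigenvector of $G_i$, and let $x_i=0$ otherwise. Expand $\Sigma=\sum_ix_i^TG_ix_i$ using (10).

* The terms in $J$ and $\bar T_j$ contribute at most $C|\mathcal I|+CL\omega/\Delta$, by (11) and (14).
* The terms in $\bar b_j$ with $j\notin\mathcal H$ contribute at most $C|\mathcal I|+(CL/\Delta)(\beta\Delta h|\mathcal I|+\omega)$. This follows from (11) and Lemma A.1(d), with $y_j=\bar b_j\mathbf 1_{j\notin\mathcal H}$ and $z_j=0$.
* The terms in $\bar b_j$ with $j\in\mathcal H$ contribute at most $\sum_{\mathcal H}\ell_j$.

Since $h|\mathcal I|\le\Sigma$, we obtain $\Sigma\le C(1/g_*+\epsilon)\Sigma+CL\omega/\Delta$. For $g_*$ large and $\epsilon$ small, this and (4) give

$$\Sigma\le CL\omega/\Delta\le C\epsilon n/\Delta\le m_1 .$$

The mean of the $g_i$ is therefore at most $h+1$. If $h>g_*$, this reads $2h\le h+1$, which is false. So $h=g_*$, and the lemma follows from $\beta L\le\epsilon$. $\square$

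We now regress each row of $M'$ on the columns' variational factors. Define

$$F_i(a)=\beta\sum_jN_{ij}\big[(a\cdot b_j-M'_{ij})^2+a^TT_ja\big]+|a|^2/\gamma .$$

Let $F_i^\circ$ be the same function with $p$ in place of $N_{ij}$. Its minimiser is $a_i^\circ=\beta p\,\Gamma^{-1}\sum_jM'_{ij}b_j$, and

$$F_i^\circ(a_i^\circ+\delta)=F_i^\circ(a_i^\circ)+\delta^T\Gamma\delta,\qquad a_i^{\circ T}\Gamma a_i^\circ\le F_i^\circ(0)\le\beta\Delta.\tag{15}$$

The rows of $M'$ are linear in $u_i$. So there are a matrix $\Lambda$ and vectors $z_j$ with

$$a_i^\circ=\Lambda u_i,\qquad Z^\circ_{ij}:=a_i^\circ\cdot b_j-M'_{ij}=u_i\cdot z_j .$$

**Lemma A.5.** Let $\kappa\ge1$, and suppose that $\delta_i^T\Gamma\delta_i\le\kappa\beta\Delta$ for all $i$. Then

$$\mathcal E:=\sum_iF_i^\circ(a_i^\circ+\delta_i)\le C\sum_iF_i(a_i^\circ+\delta_i)+C\kappa\epsilon\omega .$$

The same holds with $M'$ replaced by $0$, in which case $a_i^\circ=0$.

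*Proof.* Put $x_i=P^{-1}\delta_i/\sqrt{s_i}$, so that $|x_i|^2\asymp\delta_i^T\Gamma\delta_i$ by (11). By (15),

$$\sum_i|x_i|^2\le C\mathcal E,\qquad\beta p\sum_j\big(|z_j|^2+\operatorname{tr}(\Lambda^TT_j\Lambda)\big)\le\mathcal E .$$

*The squared errors.* We have $\delta_i\cdot b_j=\sqrt{s_it_j}\,x_i\cdot\bar b_j$. Apply Lemma A.1(d) to the matrix with entries $(\delta_i\cdot b_j)\mathbf 1_{j\notin\mathcal H}+u_i\cdot z_j$. By Lemmas A.2 to A.4,

$$\beta L\chi\le\frac{CL}\Delta\,\beta\Delta\,(\mathcal E+\kappa\omega)+\frac{\alpha L}p\mathcal E\le C\epsilon(\mathcal E+\kappa\omega).$$

The part left out satisfies

$$\sum_i\sum_{j\in\mathcal H}(w_{ij}+w^\circ_{ij})(x_i\cdot\bar b_j)^2\le C\kappa\beta\Delta\sum_{j\in\mathcal H}\ell_j\le C\kappa\epsilon\omega .$$

So the squared errors in $\mathcal E$ sum to at most $C$ times their empirical version plus $C\epsilon(\mathcal E+\kappa\omega)$.

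*The variance terms.* The difference between their empirical and population versions is

$$\beta\sum_{i,j}(N_{ij}-p)(\Lambda u_i+\delta_i)^TT_j(\Lambda u_i+\delta_i).$$

In modulus, the part quadratic in $\Lambda$ is at most $\epsilon\mathcal E$, by Lemma A.1(b). The part quadratic in $\delta$ is at most $C\epsilon(\mathcal E+\kappa\omega)$, by (14).

For the cross term, put $\bar\Lambda=P^{-1}\Lambda$, so that $\delta_i^TT_j\Lambda=\sqrt{s_i}\,t_j\,x_i^T\bar T_j\bar\Lambda$. By Lemma A.1(c) and $\beta s_it_j\Delta\le C$, the square of the cross term is at most

$$C\epsilon^2\,\mathcal E\cdot\beta p\sum_jt_j\|\bar T_j\bar\Lambda\|_F^2 .$$

Treating the cases $e_j\le1$ and $e_j>1$ separately,

$$t_j\|\bar T_j\bar\Lambda\|_F^2\le C\operatorname{tr}(\Lambda^TT_j\Lambda)+Ce_j^2\,t_j\|\bar\Lambda\|_F^2 .$$

By (11) and (15), $\beta pt_j\|\bar\Lambda\|_F^2\le C\sum_iw^\circ_{ij}\,a_i^{\circ T}\Gamma a_i^\circ\le C\beta\Delta$. Since $\beta\Delta|e|^2\le\omega$, the cross term is at most $C\epsilon(\mathcal E+\omega)$.

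Altogether, $\mathcal E\le C\sum_iF_i(a_i^\circ+\delta_i)+C\epsilon(\mathcal E+\kappa\omega)$, which gives the claim for small $\epsilon$. For the zero target, take $\Lambda=0$ and $z_j=0$. $\square$

### A.5 Proof of Theorem 4.1

By symmetry, assume from now on that $m_1\ge m_2$.

*Step 1: exceptional rows.* Let $\kappa_0$ be a constant, and let $\mathcal B_0$ be the set of rows where $\Gamma\preceq\kappa_0S_i^{-1}$ fails. For $i\in\mathcal B_0$, choose $\delta_i$ with $\delta_i^T\Gamma\delta_i=\beta\Delta$ and $\delta_i^TS_i^{-1}\delta_i\le\beta\Delta/\kappa_0$. Let $\delta_i=0$ elsewhere. Lemma A.5 with the zero target gives

$$\beta\Delta|\mathcal B_0|\le C\beta\Delta|\mathcal B_0|/\kappa_0+C\epsilon\omega .$$

Take $\kappa_0=2C$, and put $\mathcal B=\mathcal B_0\cup\{i:g_i>g_*\}$. With Lemma A.4, we get

$$S_i^{-1}\asymp\Gamma\quad(i\notin\mathcal B),\qquad\beta\Delta\sum_{i\in\mathcal B}(1+g_i)\le C\epsilon\omega.\tag{16}$$

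By (5), $a_i^T\Gamma a_i\le C\beta d_i$ for $i\notin\mathcal B$.

*Step 2: reduction to the sample.* Put

$$\mathcal Q=\beta\|\hat M-M'\|_N^2+\omega=\sum_iF_i(a_i),\qquad\mathcal A=\beta p\|M^*-M\|_F^2+rm .$$

Both $\beta p\|M'-M\|_F^2$ and $\beta\|M'-M\|_N^2$ are at most $C\mathcal A$.

From now on let $\delta_i=(a_i-a_i^\circ)\mathbf 1_{i\notin\mathcal B}$. Then $\delta_i^T\Gamma\delta_i\le C\beta\Delta$. For $i\in\mathcal B$,

$$F_i(a_i^\circ)\le2a_i^{\circ T}S_i^{-1}a_i^\circ+2\beta d_i\le C\beta\Delta(1+g_i).$$

So Lemma A.5 and (16) give

$$\mathcal E=\sum_iF_i^\circ(a_i^\circ)+\sum_i\delta_i^T\Gamma\delta_i\le C\mathcal Q.\tag{17}$$

In $\beta p\|[\hat M]-M'\|_F^2$, the rows outside $\mathcal B$ contribute at most $\mathcal E$, and those in $\mathcal B$ at most $4\beta\Delta|\mathcal B|$. Hence

$$2\lambda\big(R([\hat M])-\overline R\big)=\beta p\|[\hat M]-M\|_F^2\le C(\mathcal Q+\mathcal A).\tag{18}$$

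It remains to bound $\mathcal Q$. From $\Xi_{ij}=W_{ij}+N_{ij}(M-\hat M)_{ij}$ and (4),

$$\mathcal Q=\beta\langle M-M',\hat M-M'\rangle_N+\beta\langle W,\hat M-M'\rangle+\beta\langle\Xi,M'\rangle.\tag{19}$$

The first term is at most $C\sqrt{\mathcal{AQ}}$.

Let $A^\circ$ have rows $a_i^\circ$. Let $A_+$, $A_+^\circ$ and $Z_+^\circ$ be the matrices $A$, $A^\circ$ and $Z^\circ$ with the rows in $\mathcal B$ set to zero. The last two have rank at most $r$, so by (17),

$$\|A_+^\circ\|_*^2\le Cr\gamma\mathcal Q,\qquad\|Z_+^\circ\|_*^2\le Cr\mathcal Q/(\beta p).\tag{20}$$

*Step 3: the noise term of (19).* By Cauchy–Schwarz and (16), the rows in $\mathcal B$ contribute at most $C\sqrt{\beta\Delta|\mathcal B|\mathcal Q}\le C\sqrt\epsilon\,\mathcal Q$. On the other rows, $\hat M-M'=(\delta_i\cdot b_j)_{i,j}+Z_+^\circ$. With $x_i$ as in the proof of Lemma A.5,

$$\|(\delta_i\cdot b_j)_{i,j}\|_*^2\le\sum_is_i|x_i|^2\sum_jt_j\ell_j\le\frac{C\mathcal Q^2}{\beta\Delta}.$$

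Also $\beta\|W\|^2\le C\epsilon\Delta$. Together with (20), this bounds the noise term by $C\sqrt\epsilon\,\mathcal Q+C\sqrt{rm\mathcal Q}$.

*Step 4: the last term of (19).* By (5) and (16), the rows in $\mathcal B$ contribute at most $\beta\sum_{\mathcal B}d_i\le C\epsilon\omega$. By (3), the other rows contribute

$$\sum_j\sum_{i\notin\mathcal B}\beta N_{ij}\,a_i^{\circ T}T_ja_i+\frac{\langle A_+^\circ,A_+\rangle}\gamma-\beta\langle\Xi,Z_+^\circ\rangle .$$

For fixed $j$, the inner sum is the scalar product of two matrices. One has rows $\sqrt{\beta N_{ij}}\,T_j^{1/2}a_i$, and operator norm at most one by (2). The other has rows $\sqrt{\beta N_{ij}}\,T_j^{1/2}a_i^\circ$. Its rank is at most $r$, and by Lemma A.1(b) its squared Frobenius norm is at most $2\beta p\operatorname{tr}(\Lambda^TT_j\Lambda)$. The double sum is therefore at most $\sqrt{2rm_2\mathcal E}\le C\sqrt{rm\mathcal Q}$.

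Next let $\sigma=\|A_+\|^2$, and let $v$ be a unit leading eigenvector of $A_+^TA_+$. By (6), $\sum_jv^T\Psi_jv\ge\sigma-\gamma m$. Hence

$$\sigma(\sigma-\gamma m)\le\operatorname{tr}\Big(A_+^TA_+\sum_j\Psi_j\Big)\le\frac1{\beta p}\sum_{i\notin\mathcal B}a_i^T\Gamma a_i\le Cm^2 .$$

As $\gamma\ge1$, this gives

$$\|A_+\|^2\le C\gamma m.\tag{21}$$

With (20), we get $\langle A_+^\circ,A_+\rangle/\gamma\le C\sqrt{rm\mathcal Q}$.

Collecting the terms,

$$\mathcal Q\le C\sqrt\epsilon\,\mathcal Q+C\sqrt{\mathcal{AQ}}+\beta|\langle\Xi,Z_+^\circ\rangle|.\tag{22}$$

Bound the last term by $\beta\|\Xi\|\,\|Z_+^\circ\|_*$ and use (20). For small $\epsilon$ we obtain $\mathcal Q\le C\mathcal A+C\beta r\|\Xi\|^2/p$. The theorem follows from (18). $\square$

### A.6 Proof of Theorem 4.2

We keep the notation above, and use stability to bound the last term of (22). As in the analysis of overparametrised factorisations (see Zhang, 2022), we perturb the weakest factor.

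*Step 1: the Hessian.* Replace $a_i,b_j$ by $a_i+z\dot a_i$, $b_j+z\dot b_j$, with the covariances fixed. The coefficient of $z^2$ in (1) is

$$\beta\sum_{i,j}N_{ij}(\dot a_i\cdot b_j+a_i\cdot\dot b_j)^2-2\beta\sum_{i,j}\Xi_{ij}\,\dot a_i\cdot\dot b_j+\sum_i\dot a_i^TQ_i\dot a_i+\sum_j\dot b_j^TQ_j'\dot b_j .$$

It is nonnegative by stability. Using $(x+y)^2\le2x^2+2y^2$ and (2),

$$\beta\sum_{i,j}\Xi_{ij}\,\dot a_i\cdot\dot b_j\le\sum_i\dot a_i^TS_i^{-1}\dot a_i+\sum_j\dot b_j^TT_j^{-1}\dot b_j.\tag{23}$$

By Lemma A.4 with rows and columns exchanged, $T_j^{-1}\preceq C\Gamma'$ outside a set $\mathcal C$ of columns with $\beta\Delta|\mathcal C|\le C\epsilon\omega$.

By (6), $\Gamma'-\Gamma$ is a nonnegative multiple of $I$. So one unit vector $v$ attains the smallest eigenvalue of both matrices. Let $\mu$ be the product of these two eigenvalues. Take $\dot a_i=x_iv$ and $\dot b_j=y_jv$ in (23), with scalars $x_i,y_j$ that vanish on $\mathcal B$ and $\mathcal C$. Optimising their relative scale shows that the submatrix of $\beta\Xi$ outside $\mathcal B$ and $\mathcal C$ has norm at most $C\sqrt\mu$.

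The columns in $\mathcal C$ contribute at most $(2\beta\Delta|\mathcal C|)^{1/2}(\beta\|Z^\circ\|_N^2)^{1/2}$ to $\beta|\langle\Xi,Z_+^\circ\rangle|$, by the column version of (5). By Lemma A.1(b) and (17), this is at most $C\sqrt\epsilon\,\mathcal Q$. With (20),

$$\beta|\langle\Xi,Z_+^\circ\rangle|\le C\sqrt\epsilon\,\mathcal Q+C\sqrt{\mu r\mathcal Q/(\beta p)}.\tag{24}$$

*Step 2: $\omega\le CKm$.* By (4) and (2),

$$\omega=\frac{\|A\|_F^2}\gamma+\sum_j\operatorname{tr}\Big(T_j\,\beta\sum_iN_{ij}a_ia_i^T\Big)\le\frac{\|A\|_F^2}\gamma+Km_2 .$$

In $\|A\|_F^2/\gamma$, the rows outside $\mathcal B$ contribute at most $CKm$, by (21). Those in $\mathcal B$ contribute at most $C\epsilon\omega$, by (5) and (16). The claim follows.

*Step 3: a bound on $\mu$.* Start from

$$K=\operatorname{tr}(\Gamma'^{-1}\Gamma')=\gamma^{-1}\operatorname{tr}\Gamma'^{-1}+\beta p\sum_i\operatorname{tr}(\Gamma'^{-1}\Phi_i),$$

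and note that $\Gamma'^{-1}\preceq\Gamma/\mu$ and $\Gamma'^{-1}\preceq I/\sqrt\mu$. The first term is at most $K/\sqrt\mu$. The sum has three parts.

* The covariances $S_i$ with $i\notin\mathcal B$ satisfy $S_i\preceq C\Gamma^{-1}$. They contribute at most $C\beta\Delta K/\mu$.

* The means $a_i$ with $i\notin\mathcal B$ contribute the squared Frobenius norm of $\sqrt{\beta p}\,A_+\Gamma'^{-1/2}$. This matrix has operator norm at most one. By (17), its squared Frobenius distance to $\sqrt{\beta p}\,A_+^\circ\Gamma'^{-1/2}$, which has rank at most $r$, is at most $C\beta p\mathcal Q/\mu$. By the Eckart–Young theorem, the contribution is at most $r+C\beta p\mathcal Q/\mu$.

* For any set $\mathcal J$ of columns, (11) and Lemmas A.3 and A.4 give
$$\beta p\sum_{j\in\mathcal J}\operatorname{tr}(\Gamma^{-1}\Psi_j)\le\frac Cm\sum_{j\in\mathcal J}(\operatorname{tr}\bar T_j+\ell_j)\le\frac Cm\Big(K|\mathcal J|+\sqrt{K|\mathcal J|\omega}+\beta\Delta|\mathcal J|+\epsilon\omega\Big).$$
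Apply this to $\mathcal B$, with rows and columns exchanged. We have $\beta\Delta|\mathcal B|\le C\epsilon\omega$, and hence $|\mathcal B|\le C\epsilon m$ by (4). With Step 2, the rows in $\mathcal B$ contribute at most $C\sqrt\epsilon\,K$.

As $r\le\epsilon K$, we obtain for small $\epsilon$

$$\frac K2\le\frac K{\sqrt\mu}+\frac{C\beta p\,(Km+\mathcal Q)}\mu .$$

Since $\beta pm=\beta\Delta\ge1$, this gives $\mu\le C\beta p\,(m+\mathcal Q/K)$.

*Step 4: conclusion.* Insert this bound in (24), and (24) in (22):

$$\mathcal Q\le C\big(\sqrt\epsilon+\sqrt{r/K}\big)\mathcal Q+C\sqrt{\mathcal{AQ}} .$$

As $r\le\epsilon K$, we get $\mathcal Q\le C\mathcal A$ for small $\epsilon$. The theorem follows from (18). $\square$

### A.7 Proof of Proposition 4.4

Put $\bar m=m_1+m_2$ and $Z_k=\sum_i(\Phi_i)_{kk}+\sum_j(\Psi_j)_{kk}$. After minimising over the factors of the $\gamma_k$, the objective is, up to a constant,

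$$\lambda\int r_n\,\mathrm d\rho-\frac12\sum_i\log\det S_i-\frac12\sum_j\log\det T_j+\Big(a_0+\frac{\bar m}2\Big)\sum_k\log(2b_0+Z_k).$$

It is enough to find a local minimiser of this function with $A=B=0$.

Set the means to zero. By Hadamard's inequality and the arithmetic–geometric mean inequality, the log-determinant terms are at least $-\frac{\bar m}2\sum_k\log(Z_k/\bar m)$. As $a_0,b_0>0$, the $Z_k$ are bounded on sublevel sets, and the determinants are then bounded away from zero. So a minimiser over the covariances exists.

Its first-order conditions give $S_i,T_j\preceq\operatorname{diag}(\hat\gamma_k)$, where

$$\hat\gamma_k=\frac{2b_0+Z_k}{2a_0+\bar m}.$$

Hence $Z_k\le\bar m\hat\gamma_k$, which means $\hat\gamma_k\le b_0/a_0$.

Now take covariances near this minimiser, and change the means from zero to small values $A,B$. Put $h=\|A\|_F^2+\|B\|_F^2$. The first term of the objective decreases by at most $\frac{2\lambda}n\sum_l|\hat M_{X_l}|\le\lambda h$. The last term has derivative $1/(2\hat\gamma_k)$ in $Z_k$, so it increases by at least $\big(a_0/(2b_0)-o(1)\big)h$.

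Since $a_0/(2b_0)>\lambda$, the objective near this point is at least its value with the same covariances and zero means. That value is at least the minimum over the covariances. $\square$
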